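# Time series motifs of correlated noises: exact comparisons with white noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask on which side of white noise the time series motif profile of a correlated series lies. For fractional Gaussian noise and all $p,q\ge1$, we prove that the density of motifs with $p$ rises followed by $q$ falls is strictly below its white-noise value $\binom{p+q}{p}$ for every Hurst exponent $H>1/2$, and strictly above it for every $H<1/2$. This fixes the sign of the deviation of all six triadic frequencies. The same comparison holds for any stationary Gaussian series whose autocorrelation tends to zero and has third differences of one strict sign at all positive lags. We then consider reflection positive stationary series without ties, which need not be Gaussian. In this class, the generating function of the motif densities of all sizes is bounded on $(0,1/4]$ by that of the Catalan numbers, and white noise attains the bound. Hence white noise has the most triadic motifs in the class. An example shows that it does not have the most motifs of size four.

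## 1. Introduction

Visibility graphs turn a time series into a network whose statistics serve as features of the dynamics [1,2]. For the horizontal visibility graph (HVG), many such statistics are known exactly when the data are independent and identically distributed, which is what we mean by white noise. Correlated series have been treated by simulation [3,4] and, in the Markov case, by diagrammatic expansions [5]. Integral formulas exist for statistics of a fixed window, such as sequential HVG motifs [6], Gaussian ordinal patterns [7] and Gaussian record probabilities [8].

Xie, Han and Zhou introduced time series motifs, which record both visibility and relative magnitude [9], and later used them for classification [10]. They derived the triadic profile $(0.2,0.2,0.1,0.2,0.1,0.2)$ of white noise. Their simulations of fractional Gaussian noise show frequencies that vary nonlinearly with $H$. A motif can span arbitrarily many data points, so fixed-window formulas do not explain these curves. We know of no earlier inequality for the motif densities of such correlated series.

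In this Letter, we ask whether the white-noise profile is a boundary that whole classes of correlated series cannot cross. We express the deviation from white noise through the dependence between records in two neighbouring blocks of data. For Gaussian series with vanishing correlations, a one-signed third difference of the autocorrelation determines the sign of this deviation (Theorem 1). For reflection positive series without ties, we bound a generating function over all motif sizes (Theorem 2) and show that the bound cannot be made coefficientwise (Theorem 3).

The probabilistic tools are classical: Gaussian comparison [11–13] and the iterated Cauchy–Schwarz argument of reflection positivity [14,15]. Our contribution is the set of identities that makes them applicable to motifs, and the resulting inequalities.

## 2. Constructing time series motifs from records

Throughout, $(X_n)_{n\in\mathbb Z}$ is stationary and almost surely has no ties. Two points are *visible* to each other if all points between them are lower than both. A *motif of size $s$* is a chain $i_1<\dots<i_s$ in which successive points are visible. Each step is a rise or a fall. As in [9], the triadic motifs $M_1,\dots,M_6$ have the patterns $123,132,213,231,312,321$.

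The *density* of a type of motif is the expected number of occurrences starting at time 0. By stationarity, any other point of the motif can serve as the anchor. For an ergodic series, the density is the almost sure limit of the number of occurrences per data point. We write

- $c_s$ for the density of all motifs of size $s$;
- $u_{pq}$ for the density of motifs with $p$ rises followed by $q$ falls;
- $\theta=u_{11}$ for the joint density of $M_2$ and $M_4$.

### 2.1. Reduction of the triadic profile

Almost surely, every point has a larger successor. Indeed, $\sup_{k\ge n}X_k$ is stationary and monotone in $n$, so it does not depend on $n$. A point with no larger successor attains this supremum, and Poincaré recurrence would then produce a tie. The same argument gives a larger predecessor.

Thus exactly one rise leaves each point and exactly one fall enters it. Appending a rise or prefixing a fall does not change a density, so

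$$
c_1=1,\qquad c_2=2,\qquad c_3=3+\theta,\qquad c_4=4+2\theta+u_{12}+u_{21}. \tag{1}
$$

In particular, $M_1$ and $M_6$ have density 1.

A fall followed by a rise, $i<j<k$, occurs exactly when $i,k$ are visible and nonadjacent and $j$ is the highest point between them. Hence an $M_3$ starts at $i$ exactly when the first larger successor of $i$ is not $i+1$. Its density is $\mathbb P(X_0>X_1)$, and that of $M_5$ is $\mathbb P(X_0<X_1)$.

For a time-reversible series with $\theta<\infty$, the frequency profile therefore has one parameter:

$$
\mathbf f=(f_1,\dots,f_6)=\frac{(2,\theta,1,\theta,1,2)}{6+2\theta}. \tag{2}
$$

### 2.2. Two identities for finite series

A *word* $w=x_1\dots x_n$ is a finite sequence of distinct reals. Let $R(w)$ count its forward records, the entries larger than all earlier ones. Let $L(w)$ count its backward records, the entries larger than all later ones. Both vanish on the empty word.

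Functions of words are multiplied by concatenation,

$$
(g*h)(w)=\sum_{w=w'w''}g(w')h(w''),
$$

where empty pieces are allowed. The unit $\varepsilon$ is the indicator of the empty word, and $\sigma$ is the indicator of words of length one. We write $g^\dagger(w)$ for the value of $g$ on the reversed word.

For a nonempty word, let $U$ and $D$ be the upper triangular 0–1 matrices of rises and falls. Put $A=U+D$, and let $S_{ij}=\mathbf 1[j=i+1]$. The description above of a fall followed by a rise says that

$$
DU=A-S. \tag{3}
$$

Equivalently, $(I-D)(I-U)=I-S$. This is a pathwise analogue of the Wiener–Hopf factorization of Markov chains [16].

Exactly one chain from $x_1$ to $x_n$ consists of rises followed by falls. It climbs the forward records to the maximum and descends the backward records. Define

$$
\Psi_{\alpha\beta}(w)=\big[(I-\alpha U)^{-1}(I-\beta D)^{-1}\big]_{1n}=\alpha^{R(w)-1}\beta^{L(w)-1},
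\qquad
\Xi_t(w)=\big[(I-tA)^{-1}\big]_{1n},
$$

and set both to zero on the empty word. The function $\Xi_t$ counts all chains from $x_1$ to $x_n$, with weight $t$ per step.

Take $0<\mu<1/2$ and $t=\mu(1-\mu)$. By (3), $(I-\mu D)(I-\mu U)=I-tA-\mu^2S$. We invert this matrix and expand in $S$. Each factor $S$ cuts the word in two, which gives the first identity:

$$
\varepsilon+\mu^2\Psi_{\mu\mu}=\sum_{k\ge0}(\mu^2\Xi_t)^{*k}. \tag{4}
$$

The second identity is

$$
\alpha^R*(\varepsilon-\sigma)*\beta^L=\varepsilon-(1-\alpha-\beta)\Psi_{\alpha\beta}. \tag{5}
$$

It is clear on the empty word. On a nonempty word, its left side is $\sum_{i=0}^nT_i-\sum_{i=1}^nT_i'$, where

$$
T_i=\alpha^{R(x_1\dots x_i)}\beta^{L(x_{i+1}\dots x_n)},\qquad
T_i'=\alpha^{R(x_1\dots x_{i-1})}\beta^{L(x_{i+1}\dots x_n)}.
$$

Let $x_m$ be the maximum. Then $T_i'=T_{i-1}$ for $i<m$, and $T_i'=T_i$ for $i>m$. What remains is $T_{m-1}+T_m-T_m'=(\beta+\alpha-1)\Psi_{\alpha\beta}(w)$, which proves (5).

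### 2.3. Averaging the identities

For $0<z<1$ and a measurable function $g$ bounded by a polynomial in the word length, put

$$
\langle g\rangle=\sum_{n\ge0}z^n\,\mathbb E\,g(X_1\dots X_n).
$$

Such functions are closed under $*$. Let $u_{pq}(z)$ be the coefficient of $\alpha^p\beta^q$ in $\langle\Psi_{\alpha\beta}\rangle$. By monotone convergence, as $z\uparrow1$,

$$
u_{pq}(z)\uparrow u_{pq},\qquad t\langle\Xi_t\rangle\uparrow\sum_{s\ge1}c_st^s. \tag{6}
$$

For $p,q\ge0$, define

$$
F_q=\mathbf 1[L\le q],\qquad G_{pq}=\langle F_p^\dagger*(\varepsilon-\sigma)*F_q\rangle .
$$

Since $\sum_qF_q\beta^q=\beta^L/(1-\beta)$, eq. (5) gives the formal power series identity

$$
\frac1{1-\alpha-\beta}-\langle\Psi_{\alpha\beta}\rangle
=\Big(1+\frac{\alpha\beta}{1-\alpha-\beta}\Big)\sum_{p,q\ge0}G_{pq}\alpha^p\beta^q .
$$

Comparing coefficients,

$$
\binom{p+q}{p}-u_{pq}(z)=G_{pq}+\sum_{\substack{0\le i<p\\0\le j<q}}\binom{p+q-i-j-2}{p-i-1}G_{ij}. \tag{7}
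$$

All weights on the right are positive, so it suffices to control the signs of the $G_{ij}$.

## 3. Motif profiles of uncorrelated time series

For white noise, $\langle g*h\rangle=\langle g\rangle\langle h\rangle$. The classical law of the number of records [17] gives $\langle\alpha^R\rangle=(1-z)^{-\alpha}$ and $\langle\beta^L\rangle=(1-z)^{-\beta}$. Equations (5) and (4) become

$$
\langle\Psi_{\alpha\beta}\rangle=\frac{1-(1-z)^{1-\alpha-\beta}}{1-\alpha-\beta},\qquad
\langle\Xi_t\rangle=\frac{\langle\Psi_{\mu\mu}\rangle}{1+\mu^2\langle\Psi_{\mu\mu}\rangle}.
$$

Letting $z\uparrow1$ with $\alpha,\beta>0$ and $\alpha+\beta<1$, we find

$$
u_{pq}=\binom{p+q}{p},\qquad
\sum_{s\ge1}c_st^s=\frac{\mu}{1-\mu}=\frac{1-2t-\sqrt{1-4t}}{2t}. \tag{8}
$$

Thus $c_s$ is the Catalan number $\mathrm{Cat}_s=1,2,5,14,\dots$. The values $\theta=2$ and $c_3=5$ recover the results of [9].

## 4. Motif profiles for Gaussian noises

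In this section $X$ is Gaussian with mean zero, variance one and autocorrelation $r(n)\to0$. Such a series is reversible and ergodic, and its finite-dimensional distributions are nondegenerate [18, Prop. 5.1.1]. We write $\nabla r(n)=r(n)-r(n+1)$, so that

$$
\nabla^3r(n)=r(n)-3r(n+1)+3r(n+2)-r(n+3).
$$

### 4.1. Moving two blocks apart

We use the following form of Gaussian comparison [11–13]. Let $(\xi,\zeta)$ be a centred nondegenerate Gaussian vector, and let $g,h$ be bounded and nondecreasing in each coordinate. Suppose the cross-covariances $\mathrm{Cov}(\xi_a,\zeta_b)$ are increased, while nondegeneracy and the laws of $\xi$ and $\zeta$ are preserved. Then $\mathbb E\,g(\xi)h(\zeta)$ does not decrease. It increases strictly if all cross-covariances do and neither function is almost everywhere constant.

To see this, interpolate the covariance matrices linearly. The derivative of the density in $\mathrm{Cov}(\xi_a,\zeta_b)$ equals its mixed derivative in $\xi_a,\zeta_b$ [12]. Integration by parts leaves the strictly positive density integrated against the nonnegative measure $\partial_ag\otimes\partial_bh$. Both assertions follow.

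Fix $p,q\ge0$. For a gap $\delta\in\{1,2\}$, put

$$
P_\delta(k,l)=\mathbb P\big(R(X_{1-k}\dots X_0)\le p,\ \ L(X_\delta\dots X_{\delta+l-1})\le q\big).
$$

By the definition of $G_{pq}$,

$$
G_{pq}=\sum_{k,l\ge0}z^{k+l}\big[P_1(k,l)-P_2(k,l)\big]+(1-z)\sum_{k,l\ge0}z^{k+l}P_2(k,l). \tag{9}
$$

If $k\le1$ or $l\le1$, one of the two events is deterministic and $P_1=P_2$.

Otherwise, consider the increments read outwards from the gap:

$$
\xi_a=X_{-a}-X_{1-a}\quad(1\le a<k),\qquad
\zeta_b=X_{\delta+b}-X_{\delta+b-1}\quad(1\le b<l).
$$

Raising one $\zeta_b$ lifts all later points of the right block together. This can destroy backward records but cannot create any. So the indicator of the right event is nondecreasing in $\zeta$. Symmetrically, that of the left event is nondecreasing in $\xi$.

The laws of $\xi$ and $\zeta$ do not depend on $\delta$, and

$$
\mathrm{Cov}(\xi_a,\zeta_b)=\nabla^2r(a+b+\delta-2). \tag{10}
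$$

The cross-covariance at gap 1 exceeds that at gap 2 by $\nabla^3r(a+b-1)$. Hence, if $\nabla^3r$ has one weak sign at all positive lags, every difference $P_1(k,l)-P_2(k,l)$ has that sign. If the sign of $\nabla^3r$ is strict and $p,q\ge1$, the difference at $(k,l)=(p+1,q+1)$ is nonzero, since both indicators are then nonconstant.

For $p=q=1$ and $k=l=2$, the bivariate orthant formula gives

$$
P_\delta(2,2)=\frac14+\frac1{2\pi}\arcsin\frac{\nabla^2r(\delta)}{2-2r(1)}.
$$

Since the derivative of $\arcsin$ is at least 1,

$$
|P_1(2,2)-P_2(2,2)|\ge\frac{|\nabla^3r(1)|}{4\pi(1-r(1))}. \tag{11}
$$

### 4.2. Persistent noises

Suppose $\nabla^3r(n)\ge0$ for all $n\ge1$. Every term in (9) is nonnegative, so (6) and (7) give $u_{pq}\le\binom{p+q}p$. Any positive term of the first sum in (9) survives as $z\uparrow1$ and bounds the deficit from below.

### 4.3. Antipersistent noises

Suppose $\nabla^3r(n)\le0$ for all $n\ge1$. The first sum in (9) is now nonpositive, and we must show that the last term vanishes in the limit. Since $r\to0$, summing three times shows that $\nabla^2r$, $\nabla r$ and $r$ are nonpositive at positive lags.

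For nonpositively correlated Gaussian variables, Slepian's inequality [11] states that the probability that all lie below given thresholds is at most the product of the marginal probabilities. By symmetry, the same holds when all lie above.

Fix $n\ge2$. Put $a_m=\min(1,4\ln n/m)$, and choose $v_m\ge-\infty$ with $\mathbb P(X_0>v_m)=a_m$. The maximum of $m$ consecutive points fails to exceed $v_m$ with probability at most $(1-a_m)^m\le n^{-4}$. Outside an event of probability at most $n^{-2}$, every block within $X_1\dots X_n$ therefore has its maximum above the threshold for its length.

Suppose the forward records occur at $1=d_1<\dots<d_j$, and put $d_{j+1}=n+1$. Then $X_{d_i}$ is the maximum of the first $d_{i+1}-1$ points. Off the exceptional event, it exceeds $v_{d_{i+1}-1}$. All these exceedances occur with probability at most $\prod_{i=1}^ja_{d_{i+1}-1}$. Summing over $d_2,\dots,d_j$ and using $\sum_{m\le n}a_m=O(\ln^2n)$, we obtain

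$$
\mathbb P\big(R(X_1\dots X_n)\le p\big)=O(n^{-1}\ln^Cn), \tag{12}
$$

with constants depending on $p$. The same bound holds for $L$.

The cross-covariances (10) are nonpositive. Comparison with independent blocks bounds $P_2(k,l)$ by the product of its two marginal probabilities. By (12), the last term of (9) is $O\big((1-z)|\ln(1-z)|^{C'}\big)$, which tends to zero.

Thus $\limsup_{z\uparrow1}G_{ij}\le0$ for all $i,j$, and (7) gives $u_{pq}\ge\binom{p+q}p$. Any negative term of the first sum in (9) bounds the excess from below.

The densities are also finite. Let $p,q\ge1$, and suppose $X_1\dots X_n$ has $R=p+1$ and $L=q+1$. Its maximum lies at some $1<m<n$. The piece to its left has $p$ forward records, and the piece to its right has $q$ backward records. Applying the same threshold argument to these $p+q+1$ points at once bounds the probability by

$$
n^{-2}+a_n\Big(\sum_{j\le n}a_j\Big)^{p+q-2}\sum_{m=2}^{n-1}a_{m-1}a_{n-m}=O(n^{-2}\ln^Cn).
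$$

This is summable in $n$, so $u_{pq}<\infty$. We have proved the following.

**Theorem 1.** *Let $X$ be a stationary Gaussian series with autocorrelation $r(n)\to0$, and let $p,q\ge1$.*

*(a) If $\nabla^3r(n)\ge0$ for all $n\ge1$, then $u_{pq}\le\binom{p+q}p$.*

*(b) If $\nabla^3r(n)\le0$ for all $n\ge1$, then $\binom{p+q}p\le u_{pq}<\infty$.*

*The comparison with $\binom{p+q}p$ is strict if the hypothesis is strict for every $n$. In both cases,*

$$
|\theta-2|\ge\frac{|\nabla^3r(1)|}{4\pi(1-r(1))}.
$$

## 5. Motif counts for reflection positive time series

We now drop Gaussianity. A stationary series is *reflection positive* [14,15] if it is reversible and

$$
\mathbb E\big[F(X_0,X_{-1},\dots,X_{1-n})\,F(X_1,\dots,X_n)\big]\ge0
$$

for every $n$ and every bounded measurable real function $F$.

One example is a stationary reversible Markov chain with a positive semidefinite transition operator $K$. There the expectation equals $(h,Kh)$, where $h(x)=\mathbb E[F(X_1,\dots,X_n)\mid X_1=x]$.

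### 5.1. Occurrence of all motifs

Let $X$ be reflection positive. The form $\langle g^\dagger*h\rangle$ is symmetric by reversibility. It is positive semidefinite because $\sum_nz^ng(X_1\dots X_n)$ is a uniform limit of admissible functions $F$.

Let $Y=Y^\dagger$ be a function of words whose powers $Y^{*k}$ are bounded uniformly in $k$ and in the word. We claim that

$$
\langle g^\dagger*(\varepsilon-Y)*g\rangle\ge0. \tag{13}
$$

The numbers $b_k=\langle g^\dagger*Y^{*k}*g\rangle$ are bounded, and Cauchy–Schwarz gives $b_k^2\le b_0b_{2k}$. If $b_0=0$, then $b_1=0$. Otherwise $|b_1/b_0|^{2^j}\le b_{2^j}/b_0$ for every $j\ge1$, which forces $|b_1|\le b_0$. This proves (13).

We apply (13) twice, with $0<\mu<1/2$ and $t=\mu(1-\mu)$.

First take $Y=\sigma$ and $g=\mu^L$. By (5), $\langle\Psi_{\mu\mu}\rangle\le1/(1-2\mu)$. The function $Q=\varepsilon+\mu^2\Psi_{\mu\mu}$ therefore satisfies

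$$
\langle Q\rangle\le\frac{(1-\mu)^2}{1-2\mu}. \tag{14}
$$

Next take $Y=\mu^2\Xi_t$. This function is invariant under reversal, and (4) gives $0\le Y^{*k}\le Q\le1$ and $(\varepsilon-Y)*Q=\varepsilon$. By (13), the symmetric form $[g,h]=\langle g^\dagger*(\varepsilon-Y)*h\rangle$ is positive semidefinite. Its values on $\varepsilon$ and $Q$ are

$$
[\varepsilon,Q]=1,\qquad[\varepsilon,\varepsilon]=1-\mu^2\langle\Xi_t\rangle,\qquad[Q,Q]=\langle Q\rangle .
$$

Cauchy–Schwarz and (14) yield

$$
1-\mu^2\langle\Xi_t\rangle\ge\frac{1-2\mu}{(1-\mu)^2},
\qquad\text{that is,}\qquad
t\langle\Xi_t\rangle\le\frac{\mu}{1-\mu}.
$$

We let $z\uparrow1$ and compare with (8). The endpoint $t=1/4$ follows by monotone convergence. Since $c_1=1$ and $c_2=2$, letting $t\downarrow0$ also gives $c_3\le5$.

**Theorem 2.** *For every reflection positive stationary series without ties,*

$$
\sum_{s\ge1}c_st^s\le\sum_{s\ge1}\mathrm{Cat}_s\,t^s\qquad(0<t\le1/4),
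$$

*with equality for white noise. In particular, $\sum_sc_s4^{-s}\le1$ and $c_3\le5$, and*

$$
f_1=f_6\ge0.2,\qquad f_3=f_5\ge0.1,\qquad f_2=f_4\le0.2 .
$$

### 5.2. Occurrence of motifs of size four

Theorem 2 suggests that $c_s\le\mathrm{Cat}_s$ for every $s$. We show that this is false.

Let $\eta$ be a bounded function supported on $[0,1/2]$ with $\int\eta=0$ and $\int\eta^2=1$. For small $\kappa>0$, take the stationary Markov chain on $[0,1]$ with uniform marginal and transition density

$$
K(x,y)=1+\kappa\,\eta(x)\eta(y).
$$

The operator $K$ is positive semidefinite, so the chain is reflection positive. Put

$$
W_q(x)=\sum_{l\ge0}z^l\,\mathbb P\big(L(X_1\dots X_l)\le q\mid X_1=x\big).
$$

With the inner product of $L^2[0,1]$, the Markov property and reversibility give

$$
G_{pq}=\big(W_p,(K-zK^2)W_q\big)=(1-z)(1,W_p)(1,W_q)+\kappa(1-z\kappa)(\eta,W_p)(\eta,W_q). \tag{15}
$$

We need this for $p,q\le2$.

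Whatever the past, the next point is uniform on $(1/2,1)$ with probability $1/2$, and is otherwise at most $1/2$. The points above $1/2$ thus form a white-noise subword of binomial length. Their backward records are backward records of the whole word. For white noise of length $N\ge1$, the law of records gives $\mathbb P(L\le2)=(1+\sum_{j<N}1/j)/N$. Hence $\mathbb P(L(X_1\dots X_l)\le2)=O(l^{-1}\ln l)$.

It follows that the first term in (15) tends to zero as $z\uparrow1$. Since $W_0=1$, we also have $G_{p0}\to0$.

Prefixing $x$ to a word adds a backward record exactly when $x$ exceeds all its entries. For $q\ge1$, this gives $W_q=1+zKW_q-zJ_q$, where

$$
J_q(x)=\sum_{l\ge1}z^l\,\mathbb P\big(X_1,\dots,X_l<x,\ L(X_1\dots X_l)=q\mid X_0=x\big).
$$

Therefore $(1-z\kappa)(\eta,W_q)=-z(\eta,J_q)$.

For $x\le1/2$, the $l$th term of $J_q$ is at most $2^{-l}$. We may thus let $z\uparrow1$ and then $\kappa\downarrow0$ term by term. The limit of $J_q(x)$ is the coefficient of $\beta^q$ in $(1-x)^{-\beta}$, namely $\lambda(x)^q/q!$ with $\lambda(x)=-\ln(1-x)$. Writing $\gamma_q=\int\eta\lambda^q/q!$, we obtain

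$$
\lim_{z\uparrow1}G_{pq}=\kappa\gamma_p\gamma_q+o(\kappa)\qquad(p,q\in\{1,2\}).
$$

Equations (1) and (7), together with $u_{12}=u_{21}$, now give

$$
c_4=14-2\kappa\gamma_1(\gamma_1+\gamma_2)+o(\kappa).
$$

The functions $1,\lambda,\lambda^2$ are linearly independent on $[0,1/2]$. We can therefore choose $\eta$ in their span with $\int\eta=0$, $\int\eta^2=1$, $\gamma_1>0$ and $\gamma_2=-2\gamma_1$. Then $c_4=14+2\kappa\gamma_1^2+o(\kappa)$.

**Theorem 3.** *There is a reflection positive stationary Markov chain without ties for which $c_4>14$.*

## 6. Applications to model systems

Suppose a stationary Gaussian series has

$$
r(n)=\pm\int_{(0,1)}x^{n-1}\,d\nu(x)\qquad(n\ge1), \tag{16}
$$

where $\nu$ is a nonzero finite positive measure. Then $r(n)\to0$ and $\nabla^3r(n)=\pm\int x^{n-1}(1-x)^3d\nu$, so the strict form of Theorem 1 applies.

With the plus sign, the series is also reflection positive. The cross-covariance matrix $B=(r(i+j-1))_{i,j\le n}$ of the two reflected blocks is positive semidefinite by (16). Let $\Sigma$ be the covariance matrix of one block. Then $\Sigma-B$ is positive semidefinite too, being half the covariance of the difference of the blocks. The blocks can therefore be realized as $Z+Z'$ and $Z+Z''$, with independent Gaussian vectors of covariances $B$, $\Sigma-B$ and $\Sigma-B$. Conditioning on $Z$ turns the required expectation into that of a square.

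### 6.1. Fractional Gaussian noises

For $n\ge1$,

$$
r(n)=\tfrac12\big[(n+1)^{2H}-2n^{2H}+(n-1)^{2H}\big]
=H(2H-1)\int_{-1}^1(1-|v|)(n+v)^{2H-2}\,dv .
$$

We insert $y^{2H-2}=\Gamma(2-2H)^{-1}\int_0^\infty\tau^{1-2H}e^{-\tau y}d\tau$ and set $x=e^{-\tau}$. For $H\ne1/2$, this gives (16) with the sign of $H-1/2$. Such complete monotonicity is well known; see [19] for $H>1/2$. Combining the theorems with (1) and (2), we obtain the following.

**Corollary.** *For fractional Gaussian noise with $1/2<H<1$,*

$$
f_1=f_6>0.2,\qquad f_3=f_5>0.1,\qquad f_2=f_4<0.2,\qquad c_3<5,\qquad c_4<14,
$$

*and $u_{pq}<\binom{p+q}p$ for all $p,q\ge1$. For $0<H<1/2$, these densities are finite and every one of these inequalities is reversed. For $H>1/2$, the bound of Theorem 2 also holds.*

Thus the infinite-length version of each of the six curves simulated in [9] meets its white-noise value only at $H=1/2$.

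### 6.2. Other correlated series

A Gaussian AR(1) series with positive coefficient satisfies (16) with the plus sign. Gaussian ARFIMA$(0,d,0)$ noise with $0<|d|<1/2$ has the autocorrelation [18, §13.2]

$$
r(n)=\frac{\Gamma(1-d)}{\Gamma(d)\Gamma(1-2d)}\int_0^1x^{n+d-1}(1-x)^{-2d}\,dx\qquad(n\ge1),
$$

which is (16) with the sign of $d$. The conclusions are unchanged by a strictly increasing transformation of the data.

Reflection positivity passes from $X_n$ to $g(X_n,e_n)$ for any measurable $g$ and any independent white noise $(e_n)$, as one sees by averaging over the $e_n$ first. Theorem 2 therefore covers noisy observations of the persistent models above, provided there are no ties. It also covers stochastic volatility returns $e^{X_n}e_n$, with $e_n$ continuously distributed and $X_n$ a persistent fractional Gaussian noise. A limiting value $f_2+f_4>0.4$ excludes all these persistent models at once.

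## 7. Conclusion

We have expressed the deviation of motif densities from white noise through the dependence between records in neighbouring blocks. For fractional Gaussian noise, this gives the sign of the deviation for every motif shape made of rises followed by falls, at every $H\ne1/2$. Among reflection positive series without ties, white noise maximizes the triadic density and the generating function of all motif densities on $(0,1/4]$. It does not maximize the density at size four.

Two questions remain open. We have not proved the monotonicity and convexity in $H$ observed in [9], which by (2) are questions about the single function $\theta(H)$. We also do not know whether the inequality of Theorem 2 is reversed on all of $(0,1/4]$ for fractional Gaussian noise with $H<1/2$.
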